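\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\avg}{avg}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{Step #1:}}}
\allowdisplaybreaks

\begin{document}
\title{How Far a Sobolev Penalty Can Improve Convex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim (2025) analyzes three ways of regularizing convex regression by the supremum norm of the gradient and asks what other Sobolev seminorms would achieve. In dimension $d\ge5$, all three have squared error at most of order $n^{-2/d}$, whereas the minimax rate for Lipschitz convex functions is $n^{-4/(d+4)}$. We determine, up to logarithmic factors, the best worst-case rate of the three estimators when the penalty is the $L_p$ norm of the $k$th derivative, for every $k\ge1$, $1\le p\le\infty$, and $d\ge5$. The exponent $2/d$ can be improved if and only if $k+2/p>4$. In particular, no $L_p$ penalty on the gradient improves it. The best rate over all $k$ and $p$ is $n^{-3/(d+2)}$, so no Sobolev penalty is minimax. The lower bound holds for all values of the tuning parameter at once, and hence even for an oracle that knows the regression function.
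\end{abstract}

\section{Introduction}

Suppose that a convex function $f_0$ on $\Omega=(0,1)^d$ is to be recovered from the data
\[y_i=f_0(X_i)+\eps_i,\qquad i=1,\dots,n.\]
Write $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$. Least squares over all convex functions overfits, and a natural remedy is to control a seminorm $J$ of the fit. With $\mathcal F$ the set of convex functions on $\Omega$ for which $J$ is finite, \citet{Lim2025} considers three ways of doing so:
\begin{align*}
\text{(A):}\quad&\min_{f\in\mathcal F}\ \|y-f\|_n^2+\lambda_nJ(f),\\
\text{(B):}\quad&\min_{f\in\mathcal F}\ \|y-f\|_n^2\quad\text{subject to}\quad J(f)\le u_n,\\
\text{(C):}\quad&\min_{f\in\mathcal F}\ J(f)\quad\text{subject to}\quad\|y-f\|_n^2\le s_n.
\end{align*}
For $J(f)=\|\nabla f\|_\infty$, Lim's bounds for Problems (A) and (B) match the minimax rate $n^{-4/(d+4)}$, up to a logarithm, when $d\le4$. When $d\ge5$, the bound for all three problems is $n^{-2/d}$, which is polynomially larger. Lim asks whether another choice of $s_n$ gives a faster rate, and what happens when $J(f)=\|\nabla f\|_p$ with $p<\infty$.

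We settle the rate for $d\ge5$ over the whole scale of Sobolev seminorms
\[J(f)=\big\|\,|D^kf|\,\big\|_{L_p(\Omega)},\qquad k=1,2,\dots,\quad 1\le p\le\infty.\]
The function $f_0$ is assumed only to be convex and Lipschitz, so $J(f_0)$ may be infinite. With the best tuning, the worst-case squared error of each problem is $n^{-\gamma}$ up to logarithmic factors, where
\begin{equation}\label{gamma}
\gamma=\begin{cases}\dfrac2d,&\text{if }k+2/p\le4,\\[2ex]
\dfrac{6}{3d-\mu(k+2/p-4)},&\text{if }k+2/p>4,\end{cases}
\qquad \mu=\min\Big\{p,\ \frac dk,\ \frac{d-4}{k-2}\Big\}.
\end{equation}
The second case, which is the only one that uses $\mu$, requires $k\ge3$.

The formula reflects a conflict. To follow a kink of $f_0$, the fit must be allowed a large value of $J$. The same allowance lets it follow the noise with many small bumps, and it then bends away from the flat parts of $f_0$ to remain convex. The three terms in $\mu$ correspond to bumps that are narrower than, as wide as, and wider than the spacing $n^{-1/d}$ of the design.

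\paragraph{Literature Review.} Upper bounds of order $n^{-2/d}$ under a bound on the subgradients go back to \citet{Lim2014} and \citet{Balazs2015}. \citet{Kur2024} showed that this exponent is sharp for least squares with a prescribed Lipschitz constant. \citet{Wang2026} removed the logarithmic loss in their lower bound and settled the case $d=4$. \citet{Cheng2026} studied bounded convex least squares at fixed strongly convex functions. These lower bounds concern a fitting class that is fixed in advance. They do not cover a bound chosen from the data, which is what Problems (A) and (C) impose, or a penalty on higher derivatives. The minimax rate can be reached up to logarithms in polynomial time, by a different method \citep{KurPutterman2022}. In one dimension, roughness penalties were combined with shape constraints by \citet{Mammen1999}. We know of no earlier result that gives the rate of such a combination over multivariate Lipschitz convex functions.

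Several of our tools are borrowed. The use of a finely piecewise affine $f_0$, at which the noise process is compared on two balls, is due to \citet{Kur2024}, who build on \citet{Chatterjee2014}. As in \citet{Wang2026}, we make the comparison through the projection inequality. Bumps signed by the noise appear in \citet{Birge1993}. Spikes at the data points are a known effect of weak Sobolev penalties \citep{Nadler2009}. Our entropy estimate follows \citet{Guntuboyina2013} and \citet{Kur2024}. The main new tool is Proposition \ref{prop:noise}, which uses convexity and the Sobolev bound together.

\paragraph{Main Contributions of This Paper.}
\begin{enumerate}
\item[(1)] A Lower Bound for Every Tuning: No choice of $\lambda_n$, $u_n$, or $s_n$ gives a better exponent than $\gamma$. For $k=1$, Lim's exponent $2/d$ is therefore optimal for all three problems and every $p$.
\item[(2)] A Matching Upper Bound: Each problem attains the exponent $\gamma$ with a deterministic parameter. This improves Lim's rate by a power of $n$ when $k+2/p>4$, with no further smoothness of $f_0$.
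\item[(3)] The Best Sobolev Penalty: The largest exponent is $3/(d+2)$. It is attained exactly when $p=1$ and $k\ge d-2$, and it is below the minimax exponent for every $d\ge5$.
\end{enumerate}

\paragraph{Organization of This Paper.} Section \ref{sec:noise} measures how closely a convex function with a given penalty can follow the noise. Section \ref{sec:main} states the theorems, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusions} lists open questions. The proofs are in the appendices.

\paragraph{Notation and Definitions.} The norm $|D^kf|$ is the $\ell_p$ norm of the gradient if $k=1$, as in \citet{Lim2025}. It is the $\ell_p$ norm of the eigenvalues of the Hessian if $k=2$, and any fixed norm if $k\ge3$. When $p=1$, $D^kf$ may be a measure, and $J(f)$ is then its total variation.

We identify a function with its vector of values at the design points and put $\ip{a}{a'}=n^{-1}\sum_ia_ia_i'$. Boxes and cubes are parallel to the axes. For a box $B$, we write $|B|$ for its volume, $\kappa B$ for its dilation about its center, and $\avg_B$ for the Lebesgue average. A dyadic number is an integer power of two.

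The positive constants $c,C$ depend only on $d,k,p$ and the laws of $X_1$ and $\eps_1$. We write $a\lessapprox a'$ for $a\le C(\log n)^Ca'$. All statements are for large $n$. ``With high probability'' means with probability tending to one.

\section{Fitting the Noise under a Sobolev Penalty}\label{sec:noise}

We fix $d\ge5$, $k$, and $p$, and assume the following throughout.
\begin{enumerate}
\item[A1.] The $X_i$ are iid, with a density on $\Omega$ that is bounded above and away from zero.
\item[A2.] The $\eps_i$ are iid, sub-Gaussian, and independent of the $X_i$, with mean $0$ and variance $\sigma^2>0$.
\item[A3.] $f_0$ belongs to the class $\mathcal L$ of convex functions with $|f|\le1$ and $|\nabla f|_\infty\le1$ almost everywhere on $\Omega$.
\end{enumerate}
In the second case of \eqref{gamma}, we have $\mu(k+2/p-4)\le\mu(k-2)\le d-4$. Hence, in both cases,
\begin{equation}\label{range}
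2/d\le\gamma\le3/(d+2)<1/2.
\end{equation}
Put
\[b=\max\{k-1-1/p,\,0\},\qquad R=n^{-\gamma},\qquad U=R^{-b/3},\qquad v_0=n^{-(k-2)/d}U.\]
Let $\alpha=0$ if $k+2/p\le4$, and $\alpha=2\mu/(d-(k-2)\mu)$ otherwise. In the latter case $0<\alpha\le1$, with $\alpha=1$ exactly when $\mu=d/k$. With $\theta=k+2/p-4$, we have $2b=3(k-2)-\theta$ for $k\ge2$. For $\theta>0$, this gives $\log_nv_0=-\theta(d-(k-2)\mu)/(d(3d-\mu\theta))$. For $\theta\le0$ and $k\ge2$, it gives $\log_nv_0=-\theta/(3d)$. Therefore
\begin{equation}\label{balance}
R=n^{-2/d}v_0^{\alpha},\qquad v_0<1\ \text{ if }\alpha>0,\qquad v_0\ge1\ \text{ if }\alpha=0\text{ and }k\ge2.
\end{equation}
Finally, with the convention $0^0=1$, define
\[G(t,v)=n^{-2/d}\,t^{1-\alpha}\min\{t,v\}^{\alpha}.\]

Proposition \ref{prop:noise} bounds the correlation between the noise and a convex function that is close to a piecewise affine one. It is proved in Appendix \ref{app:noise}.

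\begin{proposition}\label{prop:noise}
Let $m$ be a deterministic power of two with $1\le m\le n^{1/d}/\log n$, and divide $\Omega$ into $m^d$ equal cubes, called cells. Let $f_*$ be deterministic and affine on each cell, with $|f_*|\le1$. With high probability, every $f\in\mathcal F$ satisfies
\[|\ip{\eps}{f-f_*}|\lessapprox G(t,v)+n^{-1/2}(1+t),\]
where $t=m^2\|f-f_*\|_n$ and $v=n^{-(k-2)/d}J(f)$.
\end{proposition}

The next two propositions supply the bumps that attain this bound and the cost of smoothing a convex function. They are proved in Appendix \ref{app:bumps}.

\begin{proposition}\label{prop:bumps}
With high probability, for every dyadic $\ell\in[n^{-1},n^{-1/(2d)}]$ there is a smooth function $H_\ell$ supported in $[3/8,5/8]^d$ such that $\|D^jH_\ell\|_\infty\le C\ell^{2-j}$ for $j=0,1,2$,
\[J(H_\ell)\le C\ell^{2-k}\min\{1,n\ell^d\}^{1/p},\qquad\text{and}\qquad \ip{\eps}{H_\ell}\ge c\,\ell^2\min\{1,(n\ell^d)^{-1/2}\}.\]
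\end{proposition}

\begin{proposition}\label{prop:smooth}
Let $f$ be convex on $\mathbb R^d$ with $|\nabla f|_\infty\le1$, and let $0<w\le1$. Let $f^w$ be its convolution with a fixed smooth even probability density on the unit ball, rescaled to radius $w$. Then $f^w$ is convex, $\|f^w-f\|_{L_2(\Omega)}^2\le Cw^3$, and $J(f^w)\le Cw^{-b}$.
\end{proposition}

\section{Main Results}\label{sec:main}

The first theorem limits what any tuning can achieve. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Assume A1 and A2. There is a deterministic sequence $f_0=f_{0,n}\in\mathcal L$ for which the following holds with high probability. For all $\lambda_n,u_n,s_n\ge0$ simultaneously, every solution $\hat f$ of Problem (A), (B), or (C) satisfies
\[\|\hat f-f_0\|_n^2\ge n^{-\gamma}(\log n)^{-C}.\]
\end{theorem}

\begin{remark}
The theorem covers cross-validation, every estimate of $s_n$, and every rule that uses $f_0$ or the errors themselves. As in \citet{Kur2024} and \citet{Wang2026}, the difficult function depends on $n$. For a prescribed Lipschitz constant, Wang's lower bound is sharper by logarithmic factors.
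\end{remark}

The second theorem shows that the exponent is exact. It is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume A1--A3. For a sufficiently large constant $C_0$, let
\[\lambda_n=(R/U)(\log n)^{C_0},\qquad u_n=U\log n,\qquad s_n=\sigma^2+2R\log n.\]
With probability tending to one uniformly over $f_0\in\mathcal L$, Problems (A), (B), and (C) have solutions, and every solution $\hat f$ satisfies
\[\|\hat f-f_0\|_n^2\le n^{-\gamma}(\log n)^{C}.\]
\end{theorem}

Equality holds in $\mu(k+2/p-4)\le d-4$ exactly when $p=1$ and $\mu=(d-4)/(k-2)$. This gives the following corollary.

\begin{corollary}
For each of Problems (A), (B), and (C), the best attainable worst-case exponent over $\mathcal L$
\begin{enumerate}
\item[(a)] exceeds $2/d$ if and only if $k+2/p>4$;
\item[(b)] is at most $3/(d+2)$, with equality if and only if $p=1$ and $k\ge d-2$;
\item[(c)] is strictly smaller than the minimax exponent $4/(d+4)$.
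\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

Table \ref{tab} evaluates \eqref{gamma} for several penalties. A gain first appears at the third derivative when $p=1$, at the fourth when $p=2$, and at the fifth when $p=\infty$. In dimension five, the $L_1$ norm of the third derivative is already a best choice.

\begin{table}[ht]
\centering
\caption{The exponent $\gamma$ for several penalties}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&$k\le2$, any $p$&$k=3$, $p=2$&$k=3$, $p=1$&$k=4$, $p=2$&$k=8$, $p=1$&minimax\\
\midrule
$d=5$&$2/5$&$2/5$&$3/7$&$12/29$&$3/7$&$4/9$\\
$d=10$&$1/5$&$1/5$&$6/29$&$3/14$&$1/4$&$2/7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For $d\ge5$, neither retuning nor changing the $L_p$ norm on the gradient improves the exponent of \citet{Lim2025}. A penalty on higher derivatives closes part of the gap to the minimax rate, and \eqref{gamma} says exactly how much. Three questions remain.
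\begin{enumerate}
\item[(1)] What are the exact logarithmic factors?
\item[(2)] Does the limit $3/(d+2)$ persist for sums of seminorms, or for every convex integral functional of finitely many derivatives?
\item[(3)] Our upper bound concerns exact solutions of infinite-dimensional convex programs. How small can a discretization be while keeping the rate?
\end{enumerate}

\appendix
\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}

Steps 1--3 use convexity alone. Steps 4--6 bound the spikes that $f$ can have at the design points. Step 7 combines the estimates.

\step{1} We record some properties of the design. Let $\tau(z)$ be the distance from $z$ to $m^{-1}\mathbb Z$, and let $\tau_4(x)$ be the fourth smallest of $\tau(x_1),\dots,\tau(x_d)$. Then
\begin{equation}\label{codim}
|\{x\in\Omega:\tau_4(x)\le z\}|\le C(mz)^4.
\end{equation}
Apply Chernoff's inequality and union bounds, over boxes with vertices in $n^{-2}\mathbb Z^d$ and over dyadic $z$. With high probability:
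\begin{enumerate}
\item[(i)] Every box $B\subset\Omega$ contains at most $C(n|B|+\log n)$ design points. It contains at least $cn|B|$ of them if $n|B|\ge C\log n$.
\item[(ii)] For every $z\ge1/n$, at most $C(n(mz)^4+\log n)$ design points have $\tau_4\le z$.
\item[(iii)] No coordinate of a design point is a dyadic rational or has $\tau\le n^{-3}$.
\end{enumerate}
We condition on such a design. Call a box $B\subset\Omega$ \emph{full} if $n|B|\ge(\log n)^2$. Let $\delta$ be the smallest dyadic number with $n\delta^d\ge(\log n)^2$. Then $n^{-1/d}\le\delta\lessapprox n^{-1/d}$ and $m\delta\to0$.

\step{2} We show that, for fixed $\kappa\in(0,1)$, every convex $g$ on a full box $B$ satisfies
\begin{equation}\label{interior}
\sup_{\kappa B}|g|\le C_\kappa A_B(g),\qquad\text{where }A_B(g)=\frac1{n|B|}\sum_{X_i\in B}|g(X_i)|.
\end{equation}
Rescale $B$ to $(-1,1)^d$. By (i), each subcube of fixed size contains a design point at which $|g|\le CA_B(g)$. Choose one in each of the $2^d$ corner cubes of side $1-\kappa$. Their convex hull contains $\kappa B$, so $g\le CA_B(g)$ there. Choose another such point $z\in(\kappa/3)B$. For $x\in\kappa B$, the point $x'=(3z-x)/2$ lies in $\kappa B$, and $g(x)\ge3g(z)-2g(x')\ge-CA_B(g)$. This proves \eqref{interior}.

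The same argument with Lebesgue measure shows that, if $g$ is convex on a cube $E$ of dimension at most $d$ with center $x$, then
\begin{equation}\label{center}
|g(x)|\le C\avg_E|g|.
\end{equation}
Also, by (i) and the Cauchy--Schwarz inequality, any family of full boxes with bounded overlap and any function $g$ satisfy
\begin{equation}\label{squares}
\sum_B|B|A_B(g)^2\le C\|g\|_n^2.
\end{equation}

\step{3} Let $\mathcal G$ be the cone of functions that are convex on each cell. We first show that the covering numbers of its unit ball satisfy
\begin{equation}\label{entropy}
\log N\big(\eta,\{g\in\mathcal G:\|g\|_n\le1\},\|\cdot\|_n\big)\lessapprox m^d\eta^{-d/2},\qquad0<\eta\le1.
\end{equation}
Cut $(0,1)$ at the points where $\tau$ is dyadic, and keep the $O(m\log n)$ intervals that meet $\{\tau>n^{-3}\}$. Their products are $M\lessapprox m^d$ boxes $B$, which contain all design points by (iii). Each $2B$ lies in a cell, and the boxes $2B$ have bounded overlap.

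For full $B$, put $j_B=\lceil A_{2B}(g)\sqrt{M|B|}\,\rceil$. By \eqref{squares}, $\sum j_B^2\le CM$, so the vector $(j_B)$ has at most $e^{CM}$ possible values. Fix one. By \eqref{interior}, $|g|\le Cj_B/\sqrt{M|B|}$ on $\frac32B$. After $B$ is rescaled to the unit cube, the Lipschitz constant of $g$ on $B$ obeys a bound of the same order. By \citet{Bronshtein1976}, the convex functions on the unit cube that are bounded by one and $1$-Lipschitz have $\eta$-entropy at most $C\eta^{-d/2}$ in the supremum norm. Thus $\exp(C\eta^{-d/2})$ functions suffice to approximate $g$ on $B$ within $c\eta j_B/\sqrt{M|B|}$. For small $c$, the full boxes then contribute at most $\eta^2/2$ to the squared error.

The other boxes contain $\lessapprox M$ design points in total. A volumetric covering of these coordinates, with squared error $\eta^2/2$, has entropy $\lessapprox M\log(6/\eta)$. This proves \eqref{entropy}.

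Now let $\Pi$ be an orthogonal projection of $\mathbb R^n$ that depends only on the design and has rank at most $N$, where $N\ge1$. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{projection}
|\ip{\Pi\eps}{g}|\lessapprox m^2\|g\|_n\,n^{-1/2}N^{1/2-2/d}\qquad\text{for all }g\in\mathcal G.
\end{equation}
We may take $\|g\|_n=1$. Put $\eta=m^2N^{-2/d}$. Sub-Gaussian tails give $\|\Pi\eps\|_n\lessapprox\sqrt{N/n}$, which suffices if $\eta\ge1$. If $\eta<1$, chaining down to accuracy $\eta$ bounds the left side, up to logarithms, by
\[\eta\sqrt{N/n}+n^{-1/2}\Big(1+\int_{\eta/2}^1m^{d/2}z^{-d/4}\,dz\Big)\le C\eta\sqrt{N/n},\]
since $d>4$. This proves \eqref{projection}.

From now on, let $g=f-f_*$, which belongs to $\mathcal G$. Taking $\Pi$ to be the identity gives $|\ip{\eps}{g}|\lessapprox n^{-2/d}t$. This proves the proposition if $\alpha=0$ or $v\ge t$. We may therefore assume that $\alpha>0$, so that $k\ge3$, and that $v<t$.

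\step{4} We recall some facts on polynomial approximation. For an open cube $Q\subset\Omega$ of side $z$, let $P_Qf$ be the Taylor polynomial of degree $k-1$, averaged against a fixed smooth weight rescaled to be supported in $\frac12Q$. The map $P_Q$ is linear and fixes polynomials of degree less than $k$. Moreover,
\begin{align}
\sup_{3Q}|\partial^\beta P_Qf|&\le C\avg_{\frac12Q}|\partial^\beta f|,&&|\beta|<k,\label{P1}\\
\int_Q|D^j(f-P_Qf)|&\le Cz^{k-j}\int_Q|D^kf|,&&0\le j\le k.\label{P2}
\end{align}
See Sections 4.1 and 4.3 of \citet{Brenner2008}; \eqref{P2} is the Bramble--Hilbert lemma. These bounds hold for all $k\ge1$ and extend by approximation to the case where $D^kf$ is a measure. If $Q'\subset Q$ is a cube of side at least $z/2$, then \eqref{P2} and the equivalence of norms on polynomials give
\begin{equation}\label{P3}
\sup_Q|P_Qf-P_{Q'}f|\le Cz^{k-d}\int_Q|D^kf|\le Cz^{k-d/p}\|D^kf\|_{L_p(Q)}.
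\end{equation}
Let $P_zf$ equal $P_Qf$ on each dyadic cube $Q$ of side $z$. By \eqref{P2}, $\|f-P_zf\|_{L_1(\Omega)}\le Cz^kJ(f)$.

\step{5} Put $q=\min\{p,d/k\}$. In this step and the next we prove that, for $1/n\le\rho\le n^{-1/d}$,
\begin{equation}\label{spike}
\frac1n\sum_{i=1}^n|(f-P_\delta f)(X_i)|\lessapprox t\rho^2+tn^{-1/2}+J(f)\,\rho^k(n\rho^d)^{-1/q}.
\end{equation}
In both steps, $Q$ denotes a dyadic cube of side $\delta$. It is full and lies in one cell. Write $A_Q=A_Q(g)$. By \eqref{interior} and \eqref{P1}, we have $|f-P_Qf|=|g-P_Qg|\le|g|+CA_Q$ on $Q$. By (ii), \eqref{squares}, and the Cauchy--Schwarz inequality, the points with $\tau_4(X_i)\le\rho$ contribute $\lessapprox(m^2\rho^2+n^{-1/2})\|g\|_n$ to \eqref{spike}, as required.

Now let $x\in Q$ be a design point with $\tau_4(x)>\rho$. Let $S(x)$ consist of the $d-3$ indices $j$ with the largest values of $\tau(x_j)$. Let $E$ be the $(d-3)$-dimensional cube of side $\rho$ that is centered at $x$ and extends in these directions. Then $E\subset\Omega\cap3Q$. Let $T$ be the tangent affine function of $P_Qf$ at $x$. Applying \eqref{center} to the convex function $f-T$ gives
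\begin{equation}\label{split}
|(f-P_Qf)(x)|\le C\sup_E|P_Qf-T|+C\avg_E|f-P_Qf|.
\end{equation}
Put $M_j(Q)=\avg_{\frac12Q}\partial_j^2f$. Convexity gives $2|\partial_i\partial_jf|\le\partial_i^2f+\partial_j^2f$. Hence, by \eqref{P1},
\begin{equation}\label{first}
\sup_E|P_Qf-T|\le C\rho^2\sum_{j\in S(x)}M_j(Q).
\end{equation}

For the last term of \eqref{split}, choose open cubes $B_0\subset\dots\subset B_L\subset\Omega\cap3Q$ with $L\le C\log n$ as follows. The cube $B_0$ has side $\rho$ and has $E$ as a cross-section. The cube $B_L$ has side $2\delta$ and contains $Q$. Consecutive sides differ by a factor of at most two. On a three-dimensional cube of side $\rho$, one integration in each variable gives $\sup|\phi|\le C\sum_{j\le3}\rho^j\avg|D^j\phi|$ for smooth $\phi$. Integrating this over $E$ yields
\[\avg_E|\phi|\le C\sum_{j=0}^3\rho^j\avg_{B_0}|D^j\phi|.\]
By mollification, the inequality applies to the continuous function $\phi=f-P_{B_0}f$. Put $J_Q=\|D^kf\|_{L_p(\Omega\cap3Q)}$. Since $k\ge3$, \eqref{P2} gives $\avg_E|f-P_{B_0}f|\le C\rho^{k-d/p}J_Q$. Using \eqref{P3} along the chain, and once more for $Q\subset B_L$, we obtain
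\[\avg_E|f-P_Qf|\lessapprox\max\{\rho^{k-d/p},\delta^{k-d/p}\}\,J_Q.\]
Each $Q$ contains at most $Cn|Q|$ design points, and H\"older's inequality gives $\sum_Q|Q|J_Q\le C\delta^{d/p}J(f)$. So the last term of \eqref{split} contributes $\lessapprox J(f)\rho^k(\delta/\rho)^{d/q}$ to \eqref{spike}, as required.

\step{6} It remains to sum \eqref{first}. Let $\mathcal Q_j$ be the set of cubes $Q$ whose center $x^Q$ satisfies $\tau(x^Q_i)\le\tau(x^Q_j)$ for at least three indices $i\ne j$. For $x\in Q$, we have $\tau(x_i^Q)=\delta(\lfloor\tau(x_i)/\delta\rfloor+\frac12)$. Hence $j\in S(x)$ implies $Q\in\mathcal Q_j$, and it is enough to prove
\begin{equation}\label{curvature}
\sum_{Q\in\mathcal Q_j}|Q|M_j(Q)\lessapprox m^2\|g\|_n=t.
\end{equation}
Fix a row $Q_1,\dots,Q_N$ of cubes that crosses one cell in direction $j$, so that $N=1/(m\delta)$. Put $\nu_i=\min\{i,N+1-i\}$. The third smallest value of $\tau$ among the other coordinates of the centers is constant along the row. Write it as $\delta(\nu-\frac12)$, where $1\le\nu\le N/2$. Then $Q_i\in\mathcal Q_j$ exactly when $\nu_i\ge\nu$.

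Let $\bar g_i=\avg_{\frac12Q_i}g$. The convex function $g$ is bounded by $CA_{Q_i}$ on $\frac34Q_i$, and $\partial_j^2g=\partial_j^2f$ in the cell. Therefore
\begin{equation}\label{crude}
|\bar g_i|+\delta^2M_j(Q_i)\le CA_{Q_i}.
\end{equation}
For $1<i<N$, with $e_j$ the $j$th unit vector,
\[\bar g_{i+1}-2\bar g_i+\bar g_{i-1}=\int_{-\delta}^{\delta}(\delta-|z|)\,\avg_{\frac12Q_i+ze_j}\partial_j^2f\ dz\ge c\,\delta^2M_j(Q_i).\]
Let $\nu'=\max\{\nu,4\}$. Fix a smooth $\chi\ge0$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Multiply the last display by $\chi(\nu_i/\nu')$ and sum by parts twice. The second differences of these weights are at most $C/\nu'^2$ in absolute value and vanish when $\nu_i>\nu'$. Apply \eqref{crude} to bound $\bar g_i$ and, if $\nu<4$, the terms with $\nu_i<4$. This gives
\[\sum_{i:\,\nu_i\ge\nu}M_j(Q_i)\le\frac{C}{(\delta\nu')^2}\sum_{i:\,\nu_i\le\nu'}A_{Q_i}\le C\sum_{i=1}^N\frac{A_{Q_i}}{\tau_4(x^{Q_i})^2}.\]
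The last inequality holds because, when $\nu_i\le\nu'$, four coordinates of $x^{Q_i}$ have $\tau\le\delta\nu'$.

Sum over the rows and use \eqref{squares}. The left side of \eqref{curvature} is then at most
\[C\|g\|_n\Big(\sum_Q|Q|\,\tau_4(x^Q)^{-4}\Big)^{1/2}.\]
We have $\tau_4(x^Q)\ge\delta/2$, and $\tau_4\le2\tau_4(x^Q)$ on $Q$. Grouping the cubes by the dyadic size of $\tau_4(x^Q)$ and using \eqref{codim} bounds the sum by $Cm^4\log n$. This proves \eqref{curvature}, and hence \eqref{spike}.

\step{7} For dyadic $\ell\in[\delta,1]$, let $\Pi_\ell$ be the orthogonal projection of $\mathbb R^n$ onto the piecewise polynomials of degree less than $k$ on the dyadic cubes of side $\ell$. Its rank is at most $C\ell^{-d}$. Put $\xi=\eps-\Pi_\ell\eps$. Since $\ip{\xi}{P_\ell f}=0$,
\begin{equation}\label{decomposition}
\ip{\eps}{g}=\ip{\Pi_\ell\eps}{g}-\ip{\xi}{f_*}+\sum_{\delta\le z<\ell}\ip{\xi}{P_zf-P_{2z}f}+\ip{\xi}{f-P_\delta f},
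\end{equation}
where $z$ is dyadic. For any fixed vector $\phi$, we have $|\ip{\xi}{\phi}|\lessapprox n^{-1/2}\|\phi\|_n$ with probability at least $1-n^{-3}$. Apply this, for every $\ell$, to $f_*$, to the coordinate vectors, and to the rescaled monomials on each dyadic cube $B$ of side $z\ge\delta$. With high probability, $|\ip{\xi}{f_*}|\lessapprox n^{-1/2}$, $\max_i|\xi_i|\lessapprox1$, and
\[|\ip{\xi}{P\,1_B}|\lessapprox n^{-1/2}z^{-d/2}\int_B|P|\]
for all such $B$ and all polynomials $P$ of degree less than $k$. The summand in \eqref{decomposition} is therefore $\lessapprox n^{-1/2}z^{k-d/2}J(f)$ in absolute value. This bound is largest at one end of the range of $z$.

Use \eqref{projection} for the first term of \eqref{decomposition} and \eqref{spike} for the last. With $\ell=a_1n^{-1/d}$ and $\rho=a_2n^{-1/d}$, we obtain
\begin{equation}\label{five}
|\ip{\eps}{g}|\lessapprox n^{-2/d}\Big(ta_1^{2-d/2}+va_1^{k-d/2}+v+ta_2^2+va_2^{k-d/q}\Big)+n^{-1/2}(1+t),
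\end{equation}
simultaneously for all $f$, $\ell$, and $\rho$. Choose $a_1=(t/v)^{1/(k-2)}$ and $a_2=(v/t)^{1/(2-k+d/q)}$. Rounding $\ell$ up to a dyadic number that is at least $\delta$ costs only logarithms. The first two terms in parentheses become $t(v/t)^{\alpha_1}$ and the last two become $t(v/t)^{\alpha_2}$, where
\[\alpha_1=\frac{d-4}{2(k-2)},\qquad\alpha_2=\frac{2q}{d-(k-2)q}.\]
These are the values of the increasing function $z\mapsto2z/(d-(k-2)z)$ at $(d-4)/(k-2)$ and at $q$. So $\min\{\alpha_1,\alpha_2\}=\alpha\le1$, and all five terms are at most $t(v/t)^\alpha$.

If this choice gives $\ell>1$, use $\ell=1$. Then $va_1^{k-2}\le t$, and the first two terms contribute at most $2tn^{-1/2}$ to \eqref{five}. If it gives $\rho<1/n$, use $\rho=1/n$. Then the fourth term contributes $tn^{-2}$, and the fifth does not increase because $k\le d/q$. These two cases also cover $v=0$. \qed

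\section{Proofs of Propositions \ref{prop:bumps} and \ref{prop:smooth}}\label{app:bumps}

For Proposition \ref{prop:bumps}, tile $[3/8,5/8]^d$ by $(4\ell)^{-d}$ cubes of side $\ell$. Let $\varphi_j$ be a rescaled copy, supported inside the $j$th cube, of a fixed nonzero smooth function with values in $[0,1]$. With $\operatorname{sign}0=0$, put
\[Z_j=\sum_{i=1}^n\eps_i\varphi_j(X_i),\qquad H_\ell=\ell^2\sum_j\operatorname{sign}(Z_j)\varphi_j.\]
At most $n$ of the $Z_j$ are nonzero, so the support of $H_\ell$ has volume at most $\min\{1,N\}$, where $N=n\ell^d$. This gives the bounds on the derivatives and on $J(H_\ell)$.

Next, $\ip{\eps}{H_\ell}=\ell^2W$ with $W=n^{-1}\sum_j|Z_j|$. We have $\mathbb EZ_j^2\ge cN$ and $\mathbb EZ_j^4\le C(N+N^2)$. By H\"older's inequality,
\[\mathbb E|Z_j|\ge(\mathbb EZ_j^2)^{3/2}(\mathbb EZ_j^4)^{-1/2}\ge c\min\{N,N^{1/2}\}.\]
Thus $\mathbb EW\ge c\min\{1,N^{-1/2}\}$. Replacing $(X_i,\eps_i)$ by an independent copy $(X_i',\eps_i')$ changes $W$ by at most $(|\eps_i|+|\eps_i'|)/n$. The Efron--Stein inequality then gives $\operatorname{var}W\le C/n$. Hence
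\[\mathbb P(W<\mathbb EW/2)\le C\max\{1,N\}/n\le Cn^{-1/2}.\]
A union bound over the $O(\log n)$ values of $\ell$ completes the proof.

For Proposition \ref{prop:smooth}, $f^w$ is an average of convex functions. The Hessian $D^2f$ is a positive semidefinite measure, and its mass on $(-1,2)^d$ is bounded because $\nabla f$ is. The kernel is even, so Taylor's formula gives $\|f^w-f\|_{L_1(\Omega)}\le Cw^2$. Together with $\|f^w-f\|_\infty\le Cw$, this gives the first bound. Also $\|D^kf^w\|_\infty\le Cw^{1-k}$ for $k\ge1$, and $\|D^kf^w\|_{L_1(\Omega)}\le Cw^{2-k}$ for $k\ge2$. Interpolation gives the second bound. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We show that a solution too close to $f_0$ could be improved without increasing its penalty.

\step{1} We define $f_0$. Let $\zeta$ equal $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$, and in between let
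\[\zeta(z)=\Big(1+\exp\Big(\frac1{z-1/4}-\frac1{3/4-z}\Big)\Big)^{-1}.\]
Every positive power of $\zeta$ is smooth, and $\zeta'>0$ on $(\frac14,\frac34)$. Put $t_*=v_0$ if $\alpha=1$, and $t_*=1$ otherwise. Let $m$ be the largest power of two with $m^2\le t_*/\sqrt R$. By \eqref{balance}, $t_*=Rn^{2/d}<1$ when $\alpha=1$. So in all cases \eqref{range} gives $m\to\infty$ and $m\le R^{-1/4}\le n^{1/d}/\log n$.

Let $\psi(z)=\int_0^z\zeta$, and let $\psi_m$ be its piecewise linear interpolant on $m^{-1}\mathbb Z$. Put
\[\Psi(x)=\frac1{2d}\sum_{j=1}^d\psi(x_j),\qquad\Psi_m(x)=\frac1{2d}\sum_{j=1}^d\psi_m(x_j),\]
and
\[f_0(x)=\begin{cases}\Psi_m(x)+\frac12|x_1-\frac12|,&\text{if }b>0,\\ \Psi_m(x),&\text{if }b=0.\end{cases}\]
Then $f_0\in\mathcal L$, $f_0$ is affine on each cell, and $t_*\|\Psi-\Psi_m\|_\infty\le Ct_*m^{-2}\le C\sqrt R$.

We work on the events of Proposition \ref{prop:noise} (with $f_*=f_0$), Proposition \ref{prop:bumps}, and Step 1 of Appendix \ref{app:noise}. Below we define one deterministic function $f_1$ with $\|f_1-f_0\|_{L_2(\Omega)}\lessapprox\sqrt R$. By Markov's inequality, we may also assume that
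\begin{equation}\label{fone}
\|f_1-f_0\|_n\lessapprox\sqrt R,\qquad|\ip{\eps}{f_1-f_0}|\le n^{-1/2}.
\end{equation}

\step{2} Let $K=(\log n)^{A}$, where $A\ge1$ will be chosen last. No constant below depends on $A$, although the threshold for $n$ may. Suppose, for a contradiction, that some solution $\hat f$ satisfies
\[\|\hat f-f_0\|_n\le r:=\sqrt R/K.\]
Put $v=n^{-(k-2)/d}J(\hat f)$ and $\Gamma=G(t_*,v)$. In Steps 3 and 4 we show that $J(\hat f)>0$ and
\begin{equation}\label{gap}
\Gamma\ge R,\qquad G(t_*/K,v)\le K^{-c}\,\Gamma,
\end{equation}
and we construct $h\in\mathcal F$ with
\begin{equation}\label{competitor}
J(h)\le J(\hat f),\qquad\|h-f_0\|_n\lessapprox\sqrt R,\qquad\ip{\eps}{h-f_0}\ge c\,\Gamma-n^{-1/2}.
\end{equation}

Both steps use the following estimate. Let $\delta$ be as in Appendix \ref{app:noise}, and let $Q$ be a dyadic cube of side $\delta$ in $\Omega_\delta=(\delta,1-\delta)^d$. Apply \eqref{interior} on $3Q$ to $\hat f-f_0(x^Q)$. Since $f_0$ is Lipschitz, we get $\sup_Q|\hat f-f_0|\le C\delta+CA_{3Q}(\hat f-f_0)$. By \eqref{squares}, every union $V$ of such cubes satisfies
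\begin{equation}\label{lebesgue}
\int_V|\hat f-f_0|\le C\big(\delta|V|+r|V|^{1/2}\big).
\end{equation}

\step{3} Suppose that $b>0$, so that $k\ge2$. We first show that the kink at $x_1=\frac12$ forces $J(\hat f)$ to be large. Let $w=(R/K)^{1/3}$. Then $w<1/m$, and $\delta=o(w)$ by \eqref{range}. Fix $\varphi\in C_c^\infty(-1,1)$ with $\varphi^{(k-2)}(0)=1$, and a smooth probability density $\chi$ supported in $[\frac14,\frac34]^{d-1}$. Put
\[\Phi(x)=\varphi^{(k)}\big((x_1-\tfrac12)/w\big)\,\chi(x_2,\dots,x_d).\]
In the slab $|x_1-\frac12|<w$, the derivative $\partial_1f_0$ is constant except for a jump of size at least one at $x_1=\frac12$. Two integrations by parts give $\int f_0\Phi\ge w^2$. By \eqref{lebesgue},
\[\Big|\int(\hat f-f_0)\Phi\Big|\le C(\delta w+rw^{1/2})=o(w^2).\]
On the other hand, $k$ integrations by parts and H\"older's inequality give $|\int\hat f\Phi|\le Cw^{k+1-1/p}J(\hat f)$. Hence
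\begin{equation}\label{kink}
J(\hat f)\ge cw^{-b}=cK^{b/3}U.
\end{equation}
In particular $v\ge v_0$. By \eqref{balance}, it follows that $\Gamma\ge R$, and that $v\ge t_*$ when $\alpha\in\{0,1\}$. The ratio $G(t_*/K,v)/\Gamma$ is at most $K^{\alpha-1}$ if $\alpha<1$, and equals $1/K$ if $\alpha=1$. This proves \eqref{gap}.

Let $f_1$ be the smoothing, at radius $R^{1/3}$, of the convex function $f_0+t_*(\Psi-\Psi_m)$. By Proposition \ref{prop:smooth} and \eqref{kink}, $\|f_1-f_0\|_{L_2(\Omega)}\le C\sqrt R$ and $J(f_1)\le CU\le J(\hat f)/2$. Moreover, $D^2f_1\succeq ct_*I$ on $[3/8,5/8]^d$.

If $v\ge t_*$, put $a=1$. Otherwise we have $0<\alpha<1$ and $v<t_*=1$. In that case, put $a=v^{-1/(k-2)}$ if $\mu=(d-4)/(k-2)$. If not, then $\mu=p<d/k$, and we put $a=v^{1/(2-k+d/p)}$. In each of the three cases,
\begin{equation}\label{choice}
t_*a^{2-k}\min\{1,a^d\}^{1/p}\le v,\qquad n^{-2/d}\,t_*a^2\min\{1,a^{-d/2}\}=\Gamma.
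\end{equation}
Let $\ell$ be dyadic and within a factor of two of $an^{-1/d}$. Then $\ell^2\ge c\,\Gamma\ge cR$. Also $\ell\le2R^{1/3}$. When $a\le1$, this follows from \eqref{range}. When $a>1$, it follows from $an^{-1/d}=J(\hat f)^{-1/(k-2)}$, \eqref{kink}, and $b\ge k-2$. So $\ell$ lies in the range of Proposition \ref{prop:bumps}.

Put $h=f_1+c_1t_*H_\ell$ with a small constant $c_1$. Then $h$ is convex. By \eqref{choice}, $J(c_1t_*H_\ell)\le J(\hat f)/2$ and $\ip{\eps}{c_1t_*H_\ell}\ge c\,\Gamma$. Since $\|H_\ell\|_\infty\le CR^{2/3}$, \eqref{competitor} follows from \eqref{fone}.

\step{4} Suppose that $b=0$, so that $k=1$ or $(k,p)=(2,1)$. Then $\alpha=0$, $t_*=1$, and $\Gamma=R=n^{-2/d}$, and \eqref{gap} is immediate. We claim that
\begin{equation}\label{lowJ}
J(\hat f)\ge J(\Psi)-C\delta>0.
\end{equation}
To see this, we find a fixed $\omega\in C_c^\infty(0,1)$ such that the functional $\Lambda(f)=\sum_j\int_{\Omega_\delta}\omega(x_j)\,\partial_j^kf$ satisfies
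\begin{equation}\label{dual}
\Lambda(f)\le J(f)\ \text{ for all }f\in\mathcal F,\qquad\Lambda(\Psi)=(1-2\delta)^{d-1}J(\Psi).
\end{equation}
If $(k,p)=(2,1)$, then $J(f)=\int_\Omega\Delta f$ on $\mathcal F$. We take $0\le\omega\le1$ with $\omega=1$ on $[\frac14,\frac34]$. If $k=1$ and $p=\infty$, we take $\omega\ge0$ supported in $(\frac34,1)$ with integral $1/d$.

If $k=1$ and $1<p<\infty$, let $\omega_0$ be the positive multiple of $\zeta^{p-1}$ with $d\int_0^1\omega_0^{p/(p-1)}=1$. If $k=p=1$, let $\omega_0$ be smooth with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[\frac14,1]$. In both cases, H\"older's inequality gives $\sum_j\int_\Omega\omega_0(x_j)|\partial_jf|\le J(f)$, with equality for $\Psi$. Put $\omega=\omega_0+\phi'$, where $\phi\ge0$ is smooth on $[0,1]$, vanishes on $[0,\frac34]$, and equals $\omega_0(1)(1-z)$ near $z=1$. Then $\omega$ has compact support in $(0,1)$. On almost every line in direction $j$, the function $\partial_jf$ is nondecreasing and integrable, so $\int_0^1\phi'(x_j)\,\partial_jf\,dx_j\le0$. Equality holds for $\Psi$. This proves \eqref{dual}.

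We have $r\le\sqrt R\le\delta$ and $\|f_0-\Psi\|_\infty\le C\delta$. Integration by parts and \eqref{lebesgue} therefore give $|\Lambda(\hat f)-\Lambda(\Psi)|\le C\int_{\Omega_\delta}|\hat f-\Psi|\le C\delta$. This proves \eqref{lowJ}.

Let $\ell$ be dyadic and within a factor of two of $n^{-1/d}$. For a small constant $c_1$, the function $\Psi+c_1H_\ell$ is convex. Its penalty is at most $J(\Psi)+C\ell$ when $k=1$. It equals $J(\Psi)$ when $k=2$, because $\int\Delta H_\ell=0$. For a large constant $C_1$, put
\[f_1=(1-C_1\delta)\Psi,\qquad h=(1-C_1\delta)(\Psi+c_1H_\ell).\]
Then $J(h)\le J(\hat f)$ by \eqref{lowJ}, and $\|f_1-f_0\|_\infty\le C\delta\lessapprox\sqrt R$. The rest of \eqref{competitor} follows from \eqref{fone} and Proposition \ref{prop:bumps}.

\step{5} The function $\hat f$ minimizes $\|y-f\|_n$ over the convex set $\{f\in\mathcal F:J(f)\le J(\hat f)\}$. This is clear for Problems (A) and (B). For Problem (C), suppose that some $f$ in this set had a smaller residual. For small $\eta>0$, the function $(1-\eta)f$ would then be feasible. Since $J(\hat f)>0$, it would also have a strictly smaller penalty than $\hat f$, which is impossible.

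It follows that $\ip{y-\hat f}{h-\hat f}\le0$, and hence
\[\ip{\eps}{h-f_0}\le\ip{\eps}{\hat f-f_0}+r\|h-f_0\|_n.\]
Apply Proposition \ref{prop:noise}, noting that $m^2\|\hat f-f_0\|_n\le t_*/K$ and that $G$ is nondecreasing in $t$. With \eqref{gap} and \eqref{competitor}, we obtain
\[\Gamma\le C(\log n)^C\big(K^{-c}\,\Gamma+n^{-1/2}+R/K\big).\]
Since $\Gamma\ge R=n^{-\gamma}$ and $\gamma<1/2$, this fails for large $n$ once $A$ is large enough. None of the events we used depends on the tuning parameters or on the choice of solution. So every solution satisfies $\|\hat f-f_0\|_n^2>R/K^2$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\step{1} We construct a feasible function. Extend $f_0$ to $\mathbb R^d$ as the supremum of its supporting affine functions, and let $\tilde f$ be its smoothing at radius $R^{1/3}$. By Proposition \ref{prop:smooth}, $J(\tilde f)\le CU$ and $\mathbb E\|\tilde f-f_0\|_n^2\le CR$. Since $R\sqrt n\to\infty$, Markov's inequality shows that, with high probability uniformly in $f_0$,
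\[\|\tilde f-f_0\|_n^2\le R\log n,\qquad|\ip{\eps}{f_0}|+|\ip{\eps}{\tilde f}|+\big|\|\eps\|_n^2-\sigma^2\big|\le R.\]
Hence $\|y-\tilde f\|_n^2\le s_n$ and $J(\tilde f)\le u_n$.

\step{2} We show that solutions exist. Along a minimizing sequence for any of the three problems, $\|f\|_n$ and $J(f)$ are bounded. By \eqref{interior} with $B=\Omega$, the functions are uniformly bounded on $\frac12\Omega$. By \eqref{P1} and \eqref{P2} with $Q=\Omega$, they are bounded in $L_1(\Omega)$. Being convex, they have a subsequence that converges locally uniformly. The limit is a solution because $J$ is lower semicontinuous under this convergence.

\step{3} Apply Proposition \ref{prop:noise} with $m=1$ and $f_*=0$. By \eqref{balance}, $G(t,v)\le R\,t^{1-\alpha}(J(f)/U)^\alpha$. So there is $L=(\log n)^C$ such that, with high probability,
\[|\ip{\eps}{f}|\le LR\big(1+\|f\|_n+J(f)/U\big)\qquad\text{for all }f\in\mathcal F.\]
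Expand the square, and use Step 1, $\|f\|_n\le1+\|f-f_0\|_n$, and $LR\to0$. For all $f\in\mathcal F$,
\begin{equation}\label{basic}
\tfrac12\|f-f_0\|_n^2\le\|y-f\|_n^2-\sigma^2+7LR+2(LR/U)J(f).
\end{equation}
By comparison with $\tilde f$, a solution of Problem (B) or (C) has $\|y-\hat f\|_n^2\le s_n$ and $J(\hat f)\le u_n$. A solution of Problem (A) has $\|y-\hat f\|_n^2+\lambda_nJ(\hat f)\le s_n+C\lambda_nU$, and $\lambda_n\ge2LR/U$ when $C_0$ is large. In each case, \eqref{basic} gives $\|\hat f-f_0\|_n^2\lessapprox R$. \qed

\end{document}
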